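# Corrected Principal Component Regression and the Exact Price of Selecting on Noisy Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive error-in-variables regression, a learner chooses each action after seeing a noisy version of a $d$-dimensional covariate. Existing guarantees for principal component regression (PCR) in this setting stop improving once the sample size $n$ exceeds $d$, and existing corrections need randomized actions. We show that a learner who logs its assignment rules and knows the noise density can remove the selection bias for *every* rule, including deterministic, discontinuous and history-dependent ones. No model for the latent covariates is needed. A corrected form of PCR has squared error of order $\log n/(n\log\log n)$ under subGaussian noise and $(\log\log n)^2/n$ under bounded noise. Both rates are minimax optimal up to constants, and consistency is impossible if either the rule or the density is unknown. The main tool is a nearly exact Stein identity for arbitrary measurable test functions and arbitrary noise densities with a Gaussian envelope. For panel data, we obtain nearly $\sqrt n$-consistent counterfactual estimates with no overlap and a fixed number of pre-treatment periods.

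## 1 Introduction

Decisions are routinely based on covariates that are measured with error. In the error-in-variables model, round $n$ has a latent covariate $X_n\in\mathbb R^d$, of which the learner sees only $Z_n=X_n+\epsilon_n$. After looking at $Z_n$ and at the past, the learner picks one of $A$ actions, $a_n$, and receives $Y_n=\langle\theta(a_n),X_n\rangle+\xi_n$. In panel data, for example, $Z_n$ holds the $d$ pre-treatment outcomes of unit $n$ and $a_n$ is its intervention.

Agarwal, Harris, Whitehouse and Wu [1] showed that PCR tolerates this kind of data collection. If the $X_n$ lie in an $r$-dimensional subspace and the design is well balanced, its squared error is $\widetilde O(r^2/(d\wedge n))$. For fixed $d$, this bound does not tend to zero.

The obstacle is selection. Units receive an action partly because of their noise, so the noise among them has neither mean zero nor its nominal covariance. Importance weighting repairs this [12, 13], but it requires *overlap*: every action must have positive probability at every covariate value. Greedy assignment, LinUCB and eligibility cutoffs all violate overlap. We ask whether $\theta(a)$ can be learned in fixed dimension under an arbitrary rule, and at what rate.

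### 1.1 Contributions

1. **Consistency under any rule.** We replace the Gram matrix in PCR by a corrected matrix built from the logged rules and the noise density. Under the signal conditions of [1], the resulting estimator satisfies
$$\|\widehat\theta_n(a)-\theta(a)\|^2=O\Big(\frac{r^4\gamma_n^2}{n}\Big),\qquad \gamma_n^2=\begin{cases}\log n/\log\log n&\text{for subGaussian noise,}\\(\log\log n)^2&\text{for bounded noise.}\end{cases}$$
The $1/d$ term is gone. The bound has computable and time-uniform versions (Section 3).

2. **Matching lower bounds.** Rules that ignore $Z_n$ allow the rate $1/n$. We prove that the extra factor $\gamma_n^2$ is unavoidable in both noise classes, so it is the exact minimax price of selecting on $Z_n$. Our two informational assumptions, logged rules and a known density, go beyond those of [1]. We show that neither can be dropped (Section 4).

3. **A Stein identity for arbitrary noise.** For any bounded measurable $f$, the quantity $x_j\,\mathbb Ef(x+\epsilon)$ can be estimated from $x+\epsilon$ with bias $O(e^{-K})$ and variance $O(K/\log K)$. For bounded noise the variance is $O(\log^2K)$. The density need not be smooth, and its Fourier transform may vanish (Theorem 2.4).

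4. **Short panels.** Average counterfactual outcomes, effects on the treated and policy values can all be estimated at rate $\gamma_n/\sqrt n$ from deterministic adaptive logs (Section 5).

### 1.2 Related Work

**Error-in-variables regression.** See [11] for the classical theory and [2] for PCR under a fixed design. Besides [1], the closest work is that of Guo, Xu and Murphy [13]. They need only the noise covariance, but their squared error bound is inversely proportional to the smallest assignment probability. Guo and Xu [12] prove asymptotic normality for such weighted estimators when the inverse propensities stabilize. Neither result covers deterministic rules.

**Stein identities and selection.** The idea of undoing selection through a Stein-type identity [17] appears in the work of Robbins and Zhang [16] on Gaussian screening measurements. Averkamp and Houdré [5] give identities for infinitely divisible noise. Chen, Lei, Sudijono, Sun and Xie [7] construct a nearly unbiased identity for threshold rules under Gaussian noise, which is the closest precursor of Theorem 2.4. The factor $K/\log K$ also occurs in the sharp Gaussian regret–Hellinger inequality of Chen and Wu [8], proved by polynomial approximation. Our proof instead counts zeros of entire functions, which lets it handle general noise. It also uses the standard duality between linear estimators and two-point lower bounds [9, 15].

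**Learning in panel data settings.** We use the latent factor model of synthetic interventions [3]. Arkhangelsky and Hirshberg [4] analyze synthetic control under selection on past outcomes when the pre-treatment period is long. Eckles, Ignatiadis, Wager and Wu [10] exploit a known noise law in regression discontinuity designs, with weights chosen by convex optimization. They allow nonparametric outcomes and consider i.i.d. units with a fixed cutoff.

## 2 Setting and Background

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector, the Frobenius norm of a matrix and the total variation norm of a measure. The $i$-th singular value is $\sigma_i$, and $+$ denotes the pseudoinverse. For a measure $\Delta$, $x\Delta$ is the measure $x\,\Delta(dx)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the parameters $M$ and $k$ below.

### 2.1 Problem Setup

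Let $W^*\subset\mathbb R^d$ be an unknown subspace of known dimension $r$. The slopes satisfy $\theta(a)\in W^*$ and $\|\theta(a)\|\le L$.

At the start of round $n$, a covariate $X_n\in W^*\cap[-1,1]^d$ and a measurable *assignment rule* $z\mapsto\pi_n(\cdot\mid z)$ are chosen. They may depend arbitrarily on the past and on each other. Let $\mathcal F_{n-1}$ contain the past together with $X_n$ and $\pi_n$, and let $\mathbb E_{n-1}$ denote conditional expectation given $\mathcal F_{n-1}$.

The noise $\epsilon_n$ is then drawn independently of $\mathcal F_{n-1}$. The learner sees $Z_n$, draws $a_n\sim\pi_n(\cdot\mid Z_n)$ and sees $Y_n$. The *log* contains $(\pi_n,Z_n,a_n,Y_n)$. A learner who runs its own algorithm automatically knows the function $\pi_n$.

**Assumption 2.1 (SubGaussian covariate noise).** The coordinates of $\epsilon_n$ split into independent blocks of size at most $k$. Each block has a known density $p$ with $p(z)\le M\exp(-\|z\|^2)$.

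**Assumption 2.2 (Bounded covariate noise).** Assumption 2.1 holds and $\epsilon_n\in[-1,1]^d$.

**Assumption 2.3 (Outcome noise).** Given $(\mathcal F_{n-1},Z_n,a_n)$, the noise $\xi_n$ has mean zero and variance at most $\eta^2$.

Assumptions 2.1 and 2.3 hold throughout. The case $k=1$ means independent coordinates, and $k=d$ allows arbitrary dependence. Other bounds on the covariates and other Gaussian envelopes reduce to these by rescaling.

For $K\ge3$ and $N\ge21$, define
$$\Gamma(K):=\begin{cases}\sqrt{K/\log K}&\text{under Assumption 2.1,}\\ \log K&\text{under Assumption 2.2,}\end{cases}\qquad \gamma_N:=\Gamma(\log N).$$

### 2.2 A Stein Identity for Arbitrary Noise

For scalar $\epsilon\sim\mathcal N(0,\sigma^2)$ and smooth $f$, Stein's lemma says that $h(z)=zf(z)-\sigma^2f'(z)$ satisfies $\mathbb Eh(x+\epsilon)=x\,\mathbb Ef(x+\epsilon)$. The next result, proved in Appendix B, dispenses with both Gaussianity and smoothness.

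**Theorem 2.4 (Nearly exact Stein identity).** Let $\epsilon\in\mathbb R^k$ be one block of the noise, let $j\in[k]$, and let $K\ge3$. For every measurable $f$ with $|f(z)|\le1+\|z\|$, there is a function $h=T_jf$ such that
$$\sup_{x\in[-1,1]^k}\big|\mathbb Eh(x+\epsilon)-x_j\,\mathbb Ef(x+\epsilon)\big|\le Ce^{-K},\qquad \int h(z)^2e^{-\|z\|^2/2}\,dz\le C\,\Gamma(K)^2. \tag{1}$$
If $f$ depends measurably on further parameters, $h$ can be chosen to do so too.

Since $p(z-x)\le Me^ke^{-\|z\|^2/2}$, the second bound gives $\mathbb Eh(x+\epsilon)^2\le C\Gamma(K)^2$. Finding $h$ is a convex problem that involves only $f$ and $p$.

For a function on $\mathbb R^d$, we let $T_j$ act on the block containing coordinate $j$, with the other coordinates frozen.

### 2.3 Corrected Principal Component Regression

Let $\mathbf Z_n(a)$, $\mathbf X_n(a)$, $\mathcal E_n(a)$ and $\mathbf Y_n(a)$ have rows $Z_m$, $X_m$, $\epsilon_m$ and $Y_m$, taken over the rounds $m\le n$ with $a_m=a$.

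PCR inverts the rank-$r$ truncation of $\mathbf Z^\top\mathbf Z$ and applies it to $\mathbf Z^\top\mathbf Y$. However, $\mathbf Z^\top\mathbf Y$ concentrates around $\mathbf Z^\top\mathbf X\theta$, so the right matrix to invert is the unobserved $\mathbf Z^\top\mathbf X$. Theorem 2.4 lets us estimate it.

Fix a horizon $N\ge21$ and $\delta\in(0,1)$. Put $K:=\log N$ and $\ell:=\log(6A/\delta)$. For a vector or matrix $V$, define the clipped value
$$[V]_s:=V\min\{1,\ s\sqrt{N/\ell}\,/\,\|V\|\}.$$

**Definition 2.5 (Corrected PCR).** Let $\mathbf S_m(a)$ be the $d\times d$ matrix with entries
$$\mathbf S_m(a)_{ij}:=T_j\big[z\mapsto z_i\,\pi_m(a\mid z)\big](Z_m),$$
where $z_i$ is taken outside $T_j$ if $i$ and $j$ lie in different blocks. For a sufficiently large constant $C_0$, set
$$\widehat{\mathbf Q}_n(a):=\sum_{m\le n}[\mathbf S_m(a)]_{C_0d\gamma_N},\qquad \widehat b_n(a):=\sum_{m\le n}\big[\mathbf 1\{a_m=a\}Y_mZ_m\big]_{C_0(dL+\sqrt d\,\eta)}.$$
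Let $\widehat{\mathbf Q}_{n,r}(a)$ be the rank-$r$ truncated singular value decomposition of $\widehat{\mathbf Q}_n(a)$. The estimate $\widehat\theta_n(a)$ is the projection of $\widehat{\mathbf Q}_{n,r}(a)^+\,\widehat b_n(a)$ onto the ball of radius $L$.

Every round can contribute to $\widehat{\mathbf Q}_n(a)$, including rounds in which $a$ was not chosen.

### 2.4 Signal to Noise Ratio

We set
$$\mathrm{snr}_n(a):=\frac{\sigma_r(\mathbf X_n(a))}{\|\mathcal E_n(a)\|_{op}}.$$
In [1], the denominator is a high-probability bound on the noise of *all* rounds. On the event where that bound holds, their condition $\mathrm{snr}_n(a)\ge2$ implies ours.

## 3 Adaptive Bounds for Corrected Principal Component Regression

**Theorem 3.1 (Rate of convergence).** With probability at least $1-\delta$, for all $a\in[A]$ and $n\le N$ such that $\mathrm{snr}_n(a)\ge2$,
$$\|\widehat\theta_n(a)-\theta(a)\|^2\le C\,\frac{(L^2d^2\gamma_N^2+\eta^2d)\,N\ell}{\sigma_r(\mathbf X_n(a))^4}.$$

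The proof is in Appendix C. To compare with [1], we use a consequence of their well-balancing assumption.

**Assumption 3.2 (Balance).** For all $a$, $\mathrm{snr}_N(a)\ge2$ and $\sigma_r(\mathbf X_N(a))^2\ge c_*Nd/r^2$, where $c_*>0$ is a constant.

**Corollary 3.3.** With probability at least $1-\delta$, if Assumption 3.2 holds, then for all $a$,
$$\|\widehat\theta_N(a)-\theta(a)\|^2\le\frac{Cr^4}{c_*^2}\Big(L^2\gamma_N^2+\frac{\eta^2}{d}\Big)\frac{\ell}{N}.$$

This bound tends to zero for every $d$. Its dependence on $r$ is worse than in [1], so the improvement begins when $N$ exceeds about $r^2d$.

For a time-uniform statement, at time $n\ge21$ use horizon $2^j$ and confidence level $\delta/j^2$, where $j=\lceil\log_2n\rceil$. A union bound then gives the results of this section for all $n\ge 21$ simultaneously, with $N$ replaced by $n$ and $\ell$ by $\log(6A\log n/\delta)$.

Theorem 3.1 follows from a bound that the learner can compute and that needs no signal condition.

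**Theorem 3.4 (Empirical guarantee).** With probability at least $1-2\delta/3$, for all $a\in[A]$ and $n\le N$,
$$\|\widehat\theta_n(a)-\theta(a)\|\le\frac{C(dL\gamma_N+\sqrt d\,\eta)\sqrt{N\ell}}{\sigma_r(\widehat{\mathbf Q}_n(a))}.$$

*Proof.* Fix $a$ and drop it from the notation. Define
$$\mathbf Q_n:=\sum_{m\le n}\mathbb E_{m-1}\big[\pi_m(a\mid Z_m)Z_m\big]X_m^\top .$$
Condition on $\mathcal F_{m-1}$ and on the noise blocks that do not contain $j$, and apply Theorem 2.4. Since $\mathbb E_{m-1}Z_{m,i}^2\le C$, we get
$$\big|\mathbb E_{m-1}\mathbf S_{m,ij}-X_{m,j}\,\mathbb E_{m-1}[\pi_m(a\mid Z_m)Z_{m,i}]\big|\le C/N,\qquad \mathbb E_{m-1}\mathbf S_{m,ij}^2\le C\gamma_N^2.$$

By Assumption 2.3, the conditional means of $\mathbf 1\{a_m=a\}Y_mZ_m$ sum to $\mathbf Q_n\theta$. Their conditional second moments are at most $Cd(dL^2+\eta^2)$. Two applications of Lemma A.2 show that, with probability at least $1-4e^{-\ell}$, for all $n\le N$,
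$$\|\widehat{\mathbf Q}_n-\mathbf Q_n\|\le e_1:=Cd\gamma_N\sqrt{N\ell},\qquad \|\widehat b_n-\mathbf Q_n\theta\|\le e_2:=C(dL+\sqrt d\,\eta)\sqrt{N\ell}. \tag{2}$$

We may assume $\widehat\sigma:=\sigma_r(\widehat{\mathbf Q}_n)>0$. Then $\widehat{\mathbf P}:=\widehat{\mathbf Q}_{n,r}^+\widehat{\mathbf Q}_n$ is an orthogonal projection of rank $r$, and
$$\widehat{\mathbf Q}_{n,r}^+\widehat b_n-\theta=\widehat{\mathbf Q}_{n,r}^+(\widehat b_n-\widehat{\mathbf Q}_n\theta)-(\mathbf I-\widehat{\mathbf P})\theta.$$
The first term has norm at most $(e_2+Le_1)/\widehat\sigma$.

For the second term, let $\mathbf P$ project onto $W^*$, so that $\mathbf P\theta=\theta$ and $\mathbf Q_n(\mathbf I-\mathbf P)=0$. Because $\mathbf P$ and $\widehat{\mathbf P}$ have equal rank,
$$\|(\mathbf I-\widehat{\mathbf P})\mathbf P\|_{op}=\|\widehat{\mathbf P}(\mathbf I-\mathbf P)\|_{op}=\|\widehat{\mathbf Q}_{n,r}^+(\widehat{\mathbf Q}_n-\mathbf Q_n)(\mathbf I-\mathbf P)\|_{op}\le e_1/\widehat\sigma.$$
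The total error is at most $(e_2+2Le_1)/\widehat\sigma$, and projecting onto the ball cannot increase it. A union bound over actions finishes the proof. ∎

**Remark 3.5 (Estimated densities).** Suppose the $T_j$ are built from block densities $\widetilde p$ that satisfy the same noise assumption, with $\|\sqrt{\widetilde p}-\sqrt p\|_{L^2}\le\alpha$. By Cauchy–Schwarz, the bias in (1) grows by at most $C\gamma_N\alpha$. Hence (2) and both theorems hold with $\sqrt{N\ell}$ replaced by $\sqrt{N\ell}+N\alpha$. The rate is unchanged when $\alpha=O(N^{-1/2})$, as for a regular parametric noise model fitted on a separate sample of comparable size.

## 4 Lower Bounds

Suppose first that the rules ignore $z$, and that the noise has mean zero and covariance $\Sigma$. Then $\pi_m(a)(Z_mZ_m^\top-\Sigma)$ can replace $\mathbf S_m(a)$, and the same proof gives the rate $1/N$. For general rules, the additional factor $\gamma_N^2$ is necessary.

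In this section $d=A=2$ and $r=k=L=\eta=1$, and $M$ and $c$ are absolute constants. We call a sequence of environments *regular* if, with probability tending to one, $\mathrm{snr}_N(1)\ge2$ and $\sigma_1(\mathbf X_N(1))^2\ge cN$. For regular environments, Theorem 3.1 gives squared error $O(\gamma_N^2/N)$ for $\theta(1)$.

**Theorem 4.1 (The exact price of selection).** Fix Assumption 2.1 or 2.2. For every large $N$ there are a mean-zero noise density satisfying it, one deterministic rule used in all rounds, and two regular environments with i.i.d. covariates, such that the following holds. Every estimator, even one that knows the density, the rule and $W^*$, has
$$\|\widehat\theta-\theta(1)\|^2\ge c\,\gamma_N^2/N$$
with probability at least $1/3$ in one of the two environments.

For exactly Gaussian noise and each integer $s\ge2$, the same statement holds with the lower bound $c_s(\log N/\log\log N)^{1-1/s}/N$.

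The proof is in Appendix D. The first part determines the minimax rate over each noise class. The second part shows that the price is $(\log N)^{1-o(1)}$ already for Gaussian noise. We next show that the estimator cannot do without either of its two inputs.

**Proposition 4.2.** No estimator is consistent over all regular environments in either of these cases:

- (a) the noise density is known, but only $(Z_n,a_n,Y_n)$ is logged;
- (b) the rule is a known threshold, but only the mean and covariance of the noise are known.

*Proof.* Let $\varrho$ be a small constant. Take i.i.d. covariates $X=(x,0)$, outcomes $Y\in\{\pm1\}$ and $\theta(2)=0$. Let the second noise coordinate be uniform on $[-\varrho,\varrho]$.

In each case we build two environments with the same law of $(Z,a)$. In environment $i\in\{0,1\}$, all units with $a=1$ have $x=x_i$, where $x_0\neq x_1$. Setting $\theta(1)=(1/(2x_i),0)$ then gives identical laws for the logs and different slopes.

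(a) Let $x$ be uniform on $\{x_0,x_1\}=\{\frac12,\frac12+\varrho\}$, and let $\epsilon_1$ be uniform on $[-\varrho,\varrho]$. Environment $i$ assigns $a=1$ exactly when $x=x_i$ and $Z_1\in[x_0,x_1]$.

(b) Let $U$ equal $-1$ or $2$ with probabilities $\frac23$ and $\frac13$. Let $V$ be an independent copy of $-U$, and let $Q$ be independent and uniform on $[-\frac12,\frac12]$. One environment has $x=\frac12+\varrho U$ and $\epsilon_1=\varrho(V+Q)$. The other exchanges $U$ and $V$. Assign $a=1$ when $Z_1>\frac12+2\varrho$, which happens exactly when $U=2$ and $V=1$.

In both cases a constant fraction of units is selected, each with $x\ge\frac12$. The environments are therefore regular for small $\varrho$. ∎

## 5 Applications to Causal Inference with Panel Data

We use the model of [1, 3]. Unit $n$ is observed under control (intervention $0$) for $T_0$ periods, and then under intervention $a_n$ until period $T$.

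**Assumption 5.1 (Latent factor model).** Potential outcomes are $Y^{(a)}_{n,t}=\langle U_t^{(a)},V_n\rangle+\epsilon^{(a)}_{n,t}$, with $|\langle U_t^{(a)},V_n\rangle|\le1$. The pre-treatment factors $U_1^{(0)},\dots,U_{T_0}^{(0)}$ span $\mathbb R^r$.

Let $Z_n$ be the vector of pre-treatment outcomes, so that $d=T_0$, and let $X_n$ be its noiseless version. Let $Y_n$ be the average post-treatment outcome. We take the corresponding noise terms to satisfy the assumptions of Section 2.

The subspace $W^*$ is the range of the linear map $V_n\mapsto X_n$. This map is injective, so, as in [1],
$$\mu_n(a):=\frac1{T-T_0}\sum_{t>T_0}\langle U_t^{(a)},V_n\rangle=\langle\theta(a),X_n\rangle$$
for some $\theta(a)\in W^*$. Write $L=L_0/\sqrt{T_0}$. The panel results of [1] use $L_0=O(r)$.

### 5.1 Counterfactual Averages

When $T_0$ is fixed, a single unit's $\mu_n(a)$ is obscured by that unit's own noise. We therefore average over groups, which may themselves be selected on the noise. Given logged, $\mathcal F_{m-1}$-measurable functions $g_m:\mathbb R^{T_0}\to[0,1]$, let
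$$\mathcal V(a,g):=\frac1N\sum_{m\le N}g_m(Z_m)\,\mu_m(a).$$
The choice $g_m=1$ gives average potential outcomes. The choice $g_m=\pi_m(1\mid\cdot)$ gives counterfactuals for the treated, scaled by their share. Our estimate is
$$\widehat{\mathcal V}(a,g):=\langle\widehat\theta_N(a),\widehat x\rangle,\qquad \widehat x:=\frac1N\sum_{m\le N}\big[(T_jg_m(Z_m))_{j\le T_0}\big]_{C_0\sqrt{T_0}\,\gamma_N}.$$

**Theorem 5.2 (Counterfactual estimation without overlap).** Let $\ell\le N$. With probability at least $1-2\delta$, if Assumption 3.2 holds, then for all $a$,
$$|\widehat{\mathcal V}(a,g)-\mathcal V(a,g)|\le Cr^2(L_0\gamma_N+\eta)\sqrt{\ell/N},$$
where $C$ also depends on $c_*$.

For independent noise across periods, this bound has no dependence on $T_0$ beyond $L_0$. Averaging the unit-level bounds of [1] leaves a term of order $r^2/\sqrt{T_0\wedge N}$.

*Proof.* Let $\bar x:=N^{-1}\sum_mg_m(Z_m)X_m$. With probability at least $1-4e^{-\ell}$, both $\widehat x$ and $\bar x$ lie within $C\gamma_N\sqrt{T_0\ell/N}$ of $N^{-1}\sum_m\mathbb E_{m-1}[g_m(Z_m)]X_m$. For $\widehat x$ this follows from Theorem 2.4 and Lemma A.2, and for $\bar x$ from Lemma A.1. Since $\mathcal V(a,g)=\langle\theta(a),\bar x\rangle$, the error is at most
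$$L\|\widehat x-\bar x\|+\sqrt{T_0}\,\|\widehat\theta_N(a)-\theta(a)\|.$$
Now apply Corollary 3.3. ∎

### 5.2 Learning How to Treat

Had a fixed policy $\pi$ treated the $N$ units, its average expected outcome would have been $\mathcal V(\pi):=\sum_a\mathcal V(a,\pi(a\mid\cdot))$. Given a finite class $\Pi$, let $\widehat\pi$ maximize the corresponding estimate, computed at confidence level $\delta/(2A|\Pi|)$. A union bound in Theorem 5.2 gives the following.

**Corollary 5.3.** Let $\ell':=\log(12A^2|\Pi|/\delta)\le N$. With probability at least $1-\delta$, if Assumption 3.2 holds, then
$$\max_{\pi\in\Pi}\mathcal V(\pi)-\mathcal V(\widehat\pi)\le CAr^2(L_0\gamma_N+\eta)\sqrt{\ell'/N}.$$

The policies in $\Pi$ may choose interventions that the logging rules would never have chosen for the same unit.

## 6 Conclusion

When the rules and the noise density are known, arbitrary adaptive selection on noisy covariates multiplies the minimax squared error by a factor of order $\log n/\log\log n$, or $(\log\log n)^2$ for bounded noise. When either is unknown, the error need not vanish.

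Our lower bounds are sharp in $n$ for fixed dimension. We have not optimized the dependence on $r$, $M$ or $k$, nor bounded the time needed to compute the transforms $T_j$. The exact price for each individual noise density also remains open.

## A Results on Martingale Concentration

**Lemma A.1 (Pinelis [14, Theorem 3.3]).** Let $D_m$ be martingale differences in a Euclidean space, with $\mathbb E_{m-1}\|D_m\|^j\le\frac12j!\,v^2w^{j-2}$ for all integers $j\ge2$. Then
$$\mathbb P\Big(\max_{n\le N}\Big\|\sum_{m\le n}D_m\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2Nv^2+2wt}\Big).$$
In particular, the maximum is at most $v\sqrt{2N\ell}+2w\ell$ with probability at least $1-2e^{-\ell}$.

The next lemma is the standard norm-clipping device; see, for example, [6].

**Lemma A.2.** Let $V_m$ be adapted, with $\mathbb E_{m-1}\|V_m\|^2\le s^2$. With probability at least $1-2e^{-\ell}$, for all $n\le N$,
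$$\Big\|\sum_{m\le n}\big([V_m]_s-\mathbb E_{m-1}V_m\big)\Big\|\le7s\sqrt{N\ell}.$$

*Proof.* Let $\tau=s\sqrt{N/\ell}$. Clipping changes each conditional mean by at most $s^2/\tau$. The centered clipped terms have norm at most $2\tau$ and conditional second moment at most $s^2$. Apply Lemma A.1 with $v=s$ and $w=2\tau$. ∎

## B Appendix for Section 2: The Stein Identity

Put $q=2$ under Assumption 2.1 and $q=1$ under Assumption 2.2.

By duality, Theorem 2.4 says that $(x_j\Delta)*p$ is small whenever $\Delta*p$ is small. In Fourier terms, we must bound $F'G$ in terms of $FG$. The key observation is that the zeros of $F$, which control $F'/F$, are also zeros of $FG$.

**Lemma B.1 (Differentiating one factor).** Let $F$ and $G$ be entire functions on $\mathbb C$, and let $H=FG$. Suppose that $H(0)\ne0$, $|F(\zeta)|\le e^{|\zeta|}$ and $|H(\zeta)|\le Je^{6|\zeta|^q}$. Then for $K\ge3$,
$$|F'(0)G(0)|\le C\Gamma(K)J+Ce^{-K}|G(0)|.$$

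*Proof.* Write $\Gamma=\Gamma(K)$, and note that $1\le\Gamma\le K$. Define $\alpha,\beta\ge0$ by $|F(0)|=e^{-\alpha}$ and $|H(0)|=Je^{-\beta}$. Let $z_l$ be the zeros of $F$, with multiplicity. Jensen's formula, applied to $F$ and to $H$, gives for all $R>0$
$$\sum_{|z_l|<R}\log\frac R{|z_l|}\le\min\{\alpha+R,\ \beta+6R^q\}. \tag{3}$$

The differentiated Poisson–Jensen formula on the disc of radius $K$ reads
$$\frac{F'(0)}{F(0)}=\frac1{\pi K}\int_0^{2\pi}\big(\log|F(Ke^{i\phi})|-K\big)e^{-i\phi}\,d\phi-\sum_{|z_l|<K}\frac1{z_l}\Big(1-\frac{|z_l|^2}{K^2}\Big).$$
The bracket in the integral is nonpositive, and its average is at least $-\alpha-K$. Therefore
$$\Big|\frac{F'(0)}{F(0)}\Big|\le2+\frac{2\alpha}K+\sum_{|z_l|<K}\frac1{|z_l|}. \tag{4}$$

Let $\rho=K$ if $q=1$, and $\rho=\Gamma$ if $q=2$. We split the sum into three ranges.

*Zeros with $|z_l|<1$.* A sum of numbers that are each at least $2$ is at most their product. By (3) with $R=2$, these zeros contribute at most $\prod_{|z_l|<1}(2/|z_l|)\le e^{\beta+24}$.

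*Zeros with $1\le|z_l|<\rho$.* By (3) with $R=es$, at most $\beta+6(es)^q$ zeros have modulus below $s$. Summing over dyadic annuli, the contribution is at most
$$\sum_{j\ge0:\,2^j<\rho}2^{-j}\big(\beta+C2^{jq}\big)\le2\beta+C\Gamma.$$

*Zeros with $\rho\le|z_l|<K$.* This range occurs only for $q=2$. The function $s\log(eK/s)$ increases on $(0,K]$. Since $\rho\le\sqrt K$, its value at $\rho$ is at least $\frac12\rho\log K=K/(2\Gamma)$. Hence $1/|z_l|\le(2\Gamma/K)\log(eK/|z_l|)$. By (3) with $R=eK$, the contribution is at most $(2\Gamma/K)(\alpha+eK)$.

Substituting into (4) gives $|F'(0)/F(0)|\le C(e^\beta+\Gamma+\Gamma\alpha/K)$. Multiply by $|H(0)|$. We have $e^\beta|H(0)|=J$ and $|H(0)|\le J$. Finally, $\alpha e^{-\alpha}\le Ke^{-\alpha}+e^{-K}$, so
$$\alpha|H(0)|\le KJ+e^{-K}|G(0)|.$$
Together these prove the lemma. ∎

Let $\|u\|_*^2:=\int u^2e^{\|z\|^2/2}\,dz$.

**Lemma B.2.** Let $\Delta$ be a finitely supported real measure on $[-1,1]^k$. Put $u=\Delta*p$ and $v=(x_j\Delta)*p$. Then
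$$\int(1+\|z\|)\,|v(z)|\,dz\le C\Gamma(K)\|u\|_*+Ce^{-K}\|\Delta\|.$$

*Proof.* By homogeneity, assume $\|\Delta\|=1$. Write $\widehat g(\omega)=\int e^{i\omega\cdot z}g(z)\,dz$. All the transforms below are entire. For $y\in\{\pm1\}^k$ and $t\in\mathbb R^k$, let
$$F(\zeta)=e^{-k}\,\widehat\Delta(t+iy+\zeta e_j),\qquad G(\zeta)=e^{k}\,\widehat p(t+iy+\zeta e_j).$$
Then $|F(\zeta)|\le e^{|\zeta|}$, $H(\zeta)=\widehat u(t+iy+\zeta e_j)$ and $|F'(0)G(0)|=|\widehat v(t+iy)|$. Since $\widehat u$ is not identically zero, $H(0)\neq0$ for almost every $t$.

Using area measure on $\mathbb C$, define
$$J(t)^2:=\int_{\mathbb C}|H(\zeta)|^2e^{-6|\zeta|^q}\,d\zeta.$$
The sub-mean value inequality on the unit disc around $\zeta$ gives
$$|H(\zeta)|\le J(t)e^{3(|\zeta|+1)^q}\le e^6J(t)e^{6|\zeta|^q}.$$
So, by Lemma B.1, for almost every $t$,
$$|\widehat v(t+iy)|\le C\Gamma(K)J(t)+Ce^{-K}|\widehat p(t+iy)|. \tag{5}$$

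Let $y'=y+(\operatorname{Im}\zeta)e_j$. On the support of $u$,
$$-2\langle y',z\rangle\le\|z\|^2/2+4k+4|\zeta|^q.$$
For $q=2$ this follows by completing the square. For $q=1$ it holds because $z\in[-2,2]^k$. Plancherel's theorem now gives
$$\int J(t)^2\,dt=(2\pi)^k\int_{\mathbb C}e^{-6|\zeta|^q}\int u(z)^2e^{-2\langle y',z\rangle}\,dz\,d\zeta\le C\|u\|_*^2.$$
The envelope on $p$ likewise gives $\int|\widehat p(t+iy)|^2dt\le C$.

Square (5), integrate over $t$, and sum over $y$. Since $e^{2\|z\|_1}\le\sum_ye^{-2\langle y,z\rangle}$, we obtain
$$\int v^2e^{2\|z\|_1}\,dz\le C\Gamma(K)^2\|u\|_*^2+Ce^{-2K}.$$
The lemma follows by Cauchy–Schwarz. ∎

*Proof of Theorem 2.4.* Let $\mathcal H=L^2(e^{-\|z\|^2/2}dz)$, and let $C$ be the constant in Lemma B.2. Each map $h\mapsto\mathbb Eh(x+\epsilon)$ is a bounded linear functional on $\mathcal H$.

Fix distinct points $x^1,\dots,x^m\in[-1,1]^k$. The set
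$$\Big\{\big(\mathbb Eh(x^l+\epsilon)+b_l\big)_{l\le m}:\ \|h\|_{\mathcal H}\le C\Gamma(K),\ \max_l|b_l|\le Ce^{-K}\Big\}$$
is compact and convex. For $\lambda\in\mathbb R^m$, put $\Delta=\sum_l\lambda_l\delta_{x^l}$. The support function of this set at $\lambda$ is $C\Gamma(K)\|\Delta*p\|_*+Ce^{-K}\|\Delta\|$. By Lemma B.2, that is at least
$$\int f\cdot\big((x_j\Delta)*p\big)=\sum_l\lambda_l\,x^l_j\,\mathbb Ef(x^l+\epsilon).$$
The set therefore contains the vector $(x_j^l\,\mathbb Ef(x^l+\epsilon))_{l}$. Thus any finite collection of the bias constraints in (1) can be met inside a fixed ball of $\mathcal H$. The constraints are weakly closed and the ball is weakly compact, so all of them can be met at once.

It remains to choose $h$ measurably. As $f$ varies, the functions $x\mapsto x_j\mathbb Ef(x+\epsilon)$ are uniformly bounded. They are also equicontinuous, because translation of $p$ is continuous in $L^1((1+\|z\|)dz)$. Choose a finite $e^{-K}$-net of them in the supremum norm, with one $h$ for each element. Let $T_jf$ be the $h$ of the first net element within distance $e^{-K}$. This selection is measurable and adds at most $e^{-K}$ to the bias. ∎

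## C Appendix for Section 3: Proof of Theorem 3.1

Write $\sigma:=\sigma_r(\mathbf X_n(a))$, and drop $n$ and $a$ from the matrices. The error is always at most $2L$, and $\sigma^2\le Nd$. We may therefore assume $\ell\le N$.

The difference $\mathbf Z^\top\mathbf X-\mathbf Q$ is a martingale whose increments are the centered versions of $\mathbf 1\{a_m=a\}Z_mX_m^\top$. We have $\|X_m\|\le\sqrt d$ and, for $j\ge2$,
$$\mathbb E_{m-1}\|Z_m\|^j\le d^{j/2}\max_i\mathbb E_{m-1}|Z_{m,i}|^j\le j!\,(C\sqrt d)^j.$$
Lemma A.1 applies with $v=w=Cd$. Combining it with (2), with probability at least $1-\delta$, both (2) and
$$\|\widehat{\mathbf Q}-\mathbf Z^\top\mathbf X\|\le e_3:=Cd\gamma_N\sqrt{N\ell}$$
hold for all $a$ and $n\le N$.

Suppose $\mathrm{snr}_n(a)\ge2$. For every unit vector $v\in W^*$,
$$\|\mathbf Z^\top\mathbf Xv\|\ge\langle\mathbf Zv,\mathbf Xv\rangle\ge\|\mathbf Xv\|\big(\|\mathbf Xv\|-\|\mathcal E\|_{op}\big)\ge\sigma^2/2.$$
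By Weyl's inequality, $\sigma_r(\widehat{\mathbf Q})\ge\sigma^2/2-e_3$. If $\sigma^2\ge4e_3$, the result follows from Theorem 3.4. Otherwise the claimed bound exceeds $4L^2$ once $C$ is large enough. ∎

## D Appendix for Section 4: Proof of Theorem 4.1

Let $\varphi$ be the standard normal density. Constants in this appendix do not depend on $N$, and $N$ is large.

### D.1 A Two-Point Reduction

**Lemma D.1.** Let $w$ be one of $e^{-z^2/8}$, $\mathbf 1_{[0,1]}$ and $\varphi$. Suppose we are given:

- a density $p$ with $cw\le p\le Cw$;
- a set $S\subset\{p>0\}$ with $\int_Sp\ge c$;
- a real measure $\Lambda$ on $[0,2]$ with total mass zero and $\|\Lambda\|\le N^{1/4}$;
- a number $0<b\le\log N$.

Suppose also that each of the two functions
$$\Lambda*p,\qquad \mathbf 1_S\cdot\big((x\Lambda)*p-bp\big) \tag{6}$$
has the form $g_1+g_2$, with $\int g_1^2/p\le C$ and $\int|g_2|\le1/N$. Then the conclusion of Theorem 4.1 holds with lower bound $c'b^2/N$, for a recentered and rescaled version of $p$.

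*Proof.* Choose small constants $c_1$ and $\varrho\le\frac14$. Put $t=c_1/\sqrt N$ and $\beta=2\varrho bt$. Define the probability measures
$$\mu_\pm=(1-t\|\Lambda\|)\delta_0+t(|\Lambda|\pm\Lambda).$$
In environment $\pm$, draw $x\sim\mu_\pm$ and $e,e'\sim p$ independently, and set
$$X=(\tfrac12+\varrho x,\,0),\qquad \epsilon=\varrho(e-\mathbb Ee,\ e'-\mathbb Ee),\qquad \theta(1)=(\tfrac12(1\mp\beta),\,0),\qquad\theta(2)=0.$$
The variable $z=x+e$ is a known affine function of $Z_1$. The rule assigns $a=1$ exactly when $z\in S$. The outcome $Y\in\{\pm1\}$ has mean $\langle\theta(a),X\rangle$.

For small $\varrho$, the noise satisfies Assumption 2.1, and also Assumption 2.2 if $w=\mathbf 1_{[0,1]}$. By Chebyshev's inequality, with probability tending to one, at least $cN/4$ units are selected and $\sum_m\|\epsilon_m\|^2\le C\varrho^2N$. Both environments are thus regular for small $\varrho$.

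The second coordinate of $Z$ carries no information. The pair $(z,Y)$ has density $P_\pm(z,y)=\frac12(f_\pm+y\mathbf 1_Sm_\pm)$, where
$$f_\pm=\mu_\pm*p,\qquad m_\pm=\tfrac12(1\mp\beta)\big((\tfrac12+\varrho x)\mu_\pm\big)*p.$$
Since $|m_\pm|\le\frac34f_\pm$ and $f_\pm\ge p/2$, we have $P_\pm\ge p/16$.

Let $R=(\frac12+\varrho x)\frac{\mu_++\mu_-}2-\frac12\delta_0$, so that $\|R\|\le2t\|\Lambda\|$. Direct calculation gives
$$f_+-f_-=2t\,\Lambda*p,\qquad m_+-m_-=\tfrac t2\Lambda*p+t\varrho\big((x\Lambda)*p-bp\big)-\beta R*p.$$
For large $N$ we have $\beta\|R\|\le t$. Also $\sup_{x\in[0,2]}\int_Sp(z-x)^2/p(z)\,dz\le C$. By (6) and Minkowski's inequality, for each $y$,
$$P_+-P_-=t(g_1+g_2),\qquad \int g_1^2/p\le C,\qquad\int|g_2|\le C/N.$$

Considering which of $|g_1|$ and $|g_2|$ is larger at each point, we find
$$\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le Ct^2g_1^2/p+2t|g_2|.$$
The squared Hellinger distance is therefore at most $(Cc_1^2+o(1))/N$. For small $c_1$, the laws of the two logs are within total variation distance $1/3$. The slopes differ by $\beta$, so any estimator errs by at least $\beta/2$ with probability at least $1/3$ in one environment. ∎

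### D.2 Extremal Convolutions

Take $w=e^{-z^2/8}$ under Assumption 2.1 and $w=\mathbf 1_{[0,1]}$ under Assumption 2.2.

**Lemma D.2.** There are a complex measure $\Delta$, supported on finitely many rationals in $[0,1]$, and a complex function $\psi$, such that $\|\Delta\|\le1$, $|\psi|\le N^{1/10}w$, and the functions $u=\Delta*\psi$ and $v=(x\Delta)*\psi$ satisfy
$$|u|\le Cw/\gamma_N,\qquad |v|\le Cw,\qquad\int|v|\ge c.$$

*Proof.* **SubGaussian case.** Let $m=\lfloor\log N/(20\log\log N)\rfloor$, so that $\sqrt m\asymp\gamma_N$. Put $\lambda_j=(j/e)^{j/2}$.

Shifting the contour by $iz/2$ in the Fourier integral for $\varphi^{(j)}(z)$ gives
$$|\varphi^{(j)}(z)|\le e^{-z^2/4}\int s^je^{-s^2/2}\,dt,\qquad s=(t^2+z^2/4)^{1/2}.$$
The logarithm of $s^je^{-s^2/2}$ has second derivative at most $-1$, so $s^je^{-s^2/2}\le\lambda_je^{-(s-\sqrt j)^2/2}$. Since $0\le s-|t|\le|z|/2$, it follows that
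$$|\varphi^{(j)}(z)|\le C\lambda_j(1+|z|)e^{-z^2/4}. \tag{7}$$

Let $D_j=m^j(\delta_{1/m}-\delta_0)^{*j}$, and note that $xD_m=m\,\delta_{1/m}*D_{m-1}$. Define
$$\Delta=\frac{D_m}{(2m)^m},\qquad\psi=\frac{(2m)^m}{m\lambda_{m-1}}\,\varphi.$$
These satisfy the required size bounds, and
$$u=\frac{D_m*\varphi}{m\lambda_{m-1}},\qquad v=\frac{\delta_{1/m}*D_{m-1}*\varphi}{\lambda_{m-1}}.$$
Up to sign, $D_j*\varphi$ is an average of translates of $\varphi^{(j)}$ by amounts in $[0,j/m]$. Hence (7) and $\lambda_m\le\sqrt m\,\lambda_{m-1}$ give the two upper bounds. For the lower bound, put $s=\sqrt{m-1}/(2m)$. Then
$$\int|v|\ge|\widehat v(\sqrt{m-1})|=\Big(\frac{\sin s}{s}\Big)^{m-1}\ge\frac{23}{24}.$$

**Bounded case.** Let $m=\lfloor(\log N)/20\rfloor$, so that $\log m\asymp\gamma_N$. Put $B=2m+1$ and $\omega=e^{2\pi i/B}$. Consider
$$F(y)=\prod_{l=1}^m(y-\omega^l),\qquad G(y)=\prod_{l=1}^m(y-\omega^{-l}),\qquad FG=1+y+\dots+y^{B-1}.$$
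The coefficient sequences $(F_j)$ and $(G_j)$ have $\ell_1$ norm at most $2^m$. Define
$$\Delta=2^{-m}\sum_jF_j\delta_{j/B},\qquad\psi=\frac{2^m}{\log m}\sum_jG_j\mathbf 1_{[j/B,(j+1)/B)}.$$
The size bounds hold, and $u=\mathbf 1_{[0,1)}/\log m$.

On the $j$-th cell, $v$ equals the coefficient of $y^j$ in $yF'G=\sum_{l=1}^myFG/(y-\omega^l)$, divided by $B\log m$. Explicitly,
$$v=\frac1{B\log m}\sum_{l=1}^m\frac{1-\omega^{-lj}}{1-\omega^l},\qquad0\le j<B.$$
Each summand can be checked by multiplying the corresponding polynomial by $y-\omega^l$. Since $|1-\omega^l|\ge4l/B$, we get $|v|\le Cw$. Averaging over $j$ gives
$$\operatorname{Im}\int v=\frac1{2B\log m}\sum_{l=1}^m\cot\frac{\pi l}B\ge c.\qquad∎$$

### D.3 Completing the Proof

**The two noise classes.** We hide $\psi$ in a rapid oscillation of the noise density. Take $\Delta,\psi,u,v$ from Lemma D.2 and define
$$v_*=\max_{0\le j\le3}\operatorname{Re}(i^jv),\qquad c_0=\frac{\int v_*}{2\int w},\qquad p_0=\frac{\max\{v_*,c_0w\}}\kappa,$$
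where $\kappa$ makes $p_0$ a density. Since $|v|/\sqrt2\le v_*\le|v|$, we have $\kappa\asymp1$ and $p_0\asymp w$. The set $S_0=\{v_*>c_0w\}$ carries at least half of $\int v_*$, so $\int_{S_0}p_0\ge c$.

Hold $N$ fixed, and let $\tau\to0$ along values for which all atoms of $\Delta$ lie in $4\tau\mathbb Z$. Write $g\approx g'$ if $\int|g-g'|\to0$. Put
$$\chi(z)=i^{\lfloor z/\tau\rfloor},\qquad \nu=\tfrac14\sum_{j=0}^3i^j\delta_{j\tau}.$$
Since $\chi(z-j\tau)=i^{-j}\chi(z)$ and translation is continuous in $L^1$, every fixed integrable $g$ satisfies
$$\nu*g\approx0,\qquad\nu*(\chi g)\approx\chi g,\qquad\nu*(\bar\chi g)\approx0. \tag{8}$$
By periodicity, convolution with $\Delta$ or $x\Delta$ commutes with multiplication by $\chi$.

Now define
$$p\propto p_0+N^{-1/5}\operatorname{Re}(\chi\psi),\qquad\Lambda=2\gamma_NN^{1/5}\operatorname{Re}(\Delta*\nu),$$
$$S=\{z\in S_0:\operatorname{Re}(\chi v)=v_*\},\qquad b=\kappa\gamma_N.$$
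We check the hypotheses of Lemma D.1.

- The perturbation of $p_0$ is at most $N^{-1/10}w$. Its integral tends to zero, by (8) and because $\nu$ has mass zero. So the normalizing constant tends to one, and $p\asymp w$.
- The measure $\Lambda$ has mass zero, is supported in $[0,2]$, and has $\|\Lambda\|\le N^{1/4}$.
- At each $z$, one of the four values of $\chi$ attains $v_*$. In the limit, each value of $\chi$ carries a quarter of the integral of any fixed integrable function. Hence $\liminf\int_Sp_0\ge\frac14\int_{S_0}p_0\ge c$.

Finally, $x(\Delta*\nu)=(x\Delta)*\nu+\Delta*(x\nu)$ and $\|x\nu\|\to0$. Thus (8) gives
$$\Lambda*p\approx\gamma_N\operatorname{Re}(\chi u),\qquad(x\Lambda)*p\approx\gamma_N\operatorname{Re}(\chi v).$$
The first right-hand side is at most $Cw$ in absolute value. The second equals $bp_0$ on $S$. Moreover, $b|p-p_0|\le w$ up to a term that vanishes in $L^1$. So (6) has the required form for small $\tau$, and Lemma D.1 gives the lower bound $c\gamma_N^2/N$.

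**Gaussian noise.** Let $p=w=\varphi$, $m=\lfloor\log N/(20\log\log N)\rfloor$ and $b=m^{(s-1)/(2s)}$. Fix a smooth $2$-periodic function $\Psi$ with $\Psi'=1$ on $[0,1]$. Put
$$g_0(z)=\Psi(bz),\qquad S=\{z:\ bz\bmod2\in[0,1]\}.$$
Then $g_0'=b$ on $S$, and $\int_S\varphi=\frac12$ by symmetry.

Expand $g_0=\sum_lc_lH_l$ in the orthonormal Hermite polynomials, which satisfy $H_l'=\sqrt l\,H_{l-1}$. We have $\sum_lc_l^2\le C$ and
$$\sum_{l>m}lc_l^2\le C_sm^{1-s}\|g_0^{(s)}\|_{L^2(\varphi)}^2\le C_sm^{1-s}b^{2s}=C_s. \tag{9}$$

Let $\Lambda$ be the measure on $\{j/(2m):0\le j\le2m\}$ whose moments $M_l$ equal $c_l\sqrt{l!}$ for $1\le l\le m$, and vanish for $l=0$ and for $m<l\le2m$. The coefficients of the $j$-th Lagrange polynomial for these nodes have $\ell_1$ norm at most $(4m)^{2m}/(j!\,(2m-j)!)$. Summing over $j$ gives
$$\|\Lambda\|\le C(4e)^{2m}\sqrt{m!}\le N^{1/4}.$$

Let $g(z)=\int e^{zx-x^2/2}\,\Lambda(dx)$, which equals $\sum_lM_lH_l(z)/\sqrt{l!}$. Then $\Lambda*\varphi=g\varphi$ and $(x\Lambda)*\varphi=g'\varphi$. The high-order terms are negligible, since
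$$\sum_{l>2m}\frac{lM_l^2}{l!}\le\frac{2\|\Lambda\|^2}{(2m)!}\le\frac{C(4e)^{4m}}{m!}\longrightarrow0.$$
Together with (9), this gives $\|g\|_{L^2(\varphi)}\le C$ and $\|g'-g_0'\|_{L^2(\varphi)}\le C_s$. So (6) holds with $g_2=0$, and Lemma D.1 gives the lower bound $c_sm^{1-1/s}/N$. ∎
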